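# A SHORT PROOF OF THE LIMIT THEOREM FOR TWO-STAGE CONDITIONAL MAXIMUM LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vuong (1984) showed that two-stage conditional maximum likelihood (2SCML) estimators exist, are strongly consistent and are asymptotically normal, whether or not the model is correctly specified. This paper gives a short, self-contained proof. The second-stage parameter set may depend on the first-stage estimate, and nonsingularity of the expected Hessians is proved rather than assumed. The argument rests on one consequence of the strong law and on the first- and second-order conditions for a maximum. The results for correctly specified models, including the conditions for efficiency, are then deduced.

## 1. INTRODUCTION

When a likelihood is the product of two factors, one of which involves only some of the parameters, the factors can be maximized in turn. Building on White (1982) and Vuong (1983), Vuong (1984) established the large-sample properties of this procedure under possible misspecification. His results on efficiency and testing depend on that theorem, and our purpose is to simplify its proof.

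The shortest earlier route known to us stacks the two sets of likelihood equations and treats them as moment conditions (Newey (1984); Newey and McFadden (1994, Section 6)). This yields the limit distribution quickly, once one has a measurable and consistent estimator, a score with mean zero, and a nonsingular expected Jacobian. The fixed-point treatments of Jacod and Sørensen (2018) and Kuchibhotla (2018) also assume nonsingularity. In Vuong's setting these facts have to be proved, and most of the machinery goes into proving them. The table compares the usual tools with those used here.

| Step | Usual tool | This paper |
|---|---|---|
| Measurability | A selection theorem for random constraint sets (Brown and Purves (1973)) | The equivalence (A.2) |
| Consistency | A uniform strong law (Jennrich (1969)) and the maximum theorem (Berge (1963)) | Lemma A1 and two inequalities |
| Mean-zero score | Differentiation under the expectation | Read off from the linearization |
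| Nonsingularity | A second differentiation under the expectation, then the argument of Rothenberg (1971) and White (1982, Theorem 3.1), or the constant rank theorem | The second-order condition for a maximum |

The main simplification is in the last line. The classical argument supposes the Hessian singular and constructs a curve along which the criterion is constant, by a differential equation or the implicit function theorem. We instead add a small convex quadratic to the sample log-likelihood and maximize. At the resulting point the Hessian of the log-likelihood must be negative definite, which determines its rank.

Several ingredients are borrowed. Adding a quadratic is the familiar device behind the weak maximum principle (see Protter and Weinberger (1967)). Lemma A1 is Wald's (1949) envelope argument with countably many balls, in the spirit of Artstein and Wets (1995). On compact sets it is equivalent to Jennrich's law, but the form we need requires no covering argument. Lexicographic tie-breaking is classical; a recent instance is Slutsky, Sodin and Wennman (2026, Claim A.2). The stacking is Newey's, and the integral form of the linearization is as in Ferguson (1996). Our contribution is the use of the quadratic for the nonsingularity step, which we have not seen elsewhere, and an arrangement that dispenses with the other tools in the middle column.

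Section 2 gives the assumptions and Section 3 the main theorem. Section 4 treats correct specification, Section 5 presents two examples, and Section 6 concludes. Proofs are in the Appendix.

## 2. NOTATION AND ASSUMPTIONS

We restate Vuong's framework in our own notation.¹ An observation is $X=(U,V,Z)$. The model density of $(U,V)$ given $Z$ is the product of a density of $U$ given $(V,Z)$ and a density of $V$ given $Z$. The parameter is $\theta=(\theta_1,\theta_2)\in\Theta\subset\mathbb R^k$. One factor, which may be either, depends on $\theta_1$ alone. We call it $f_1$ and call the other $f_2$, so that subscripts refer to stages. Both are regarded as functions of $(x,\theta)$.

Let $\Theta_1$ be the projection of $\Theta$ on the first block, and let $\Theta_2(\theta_1)=\{\theta_2:(\theta_1,\theta_2)\in\Theta\}$. Put

$$
\ell_j=\log f_j,\qquad L_{jn}(\theta)=\frac1n\sum_{t=1}^n\ell_j(X_t,\theta),\qquad L_j(\theta)=E\,\ell_j(X,\theta).
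$$

**DEFINITION:** A *2SCML estimator* is a measurable function $\hat\theta_n=(\hat\theta_{1n},\hat\theta_{2n})$ of $X_1,\dots,X_n$ such that $\hat\theta_{1n}$ maximizes $L_{1n}$ over $\Theta_1$ and $\hat\theta_{2n}$ maximizes $L_{2n}(\hat\theta_{1n},\cdot)$ over $\Theta_2(\hat\theta_{1n})$.

A function $g(x,\theta)$ is *dominated* on a set if $|g(x,\theta)|\le M(x)$ for all $\theta$ in the set, where $EM(X)<\infty$. The conditions below may fail on a null set of values of $x$, which we discard.

**ASSUMPTION A1:** The vectors $X_1,X_2,\dots$ are independent copies of $X$.

**ASSUMPTION A2:** (a) $\Theta$ is nonempty and compact, and each $f_j$ is measurable in $x$ and continuous in $\theta$. (b) The section correspondence is lower semi-continuous: if $\theta\in\Theta$ and $a_n\to\theta_1$ in $\Theta_1$, there are $b_n\in\Theta_2(a_n)$ with $b_n\to\theta_2$.

**ASSUMPTION A3:** (a) $\ell_1$ and $\ell_2$ are dominated on $\Theta$. (b) $L_1$ has a unique maximizer $\theta_1^*$ on $\Theta_1$, and $L_2(\theta_1^*,\cdot)$ has a unique maximizer $\theta_2^*$ on $\Theta_2(\theta_1^*)$.

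**ASSUMPTION A4:** $\ell_1$ and $\ell_2$ are twice continuously differentiable in $\theta$ on a neighborhood $N$ of $\theta^*=(\theta_1^*,\theta_2^*)$ in $\Theta$.²

Write $s_j=\partial\ell_j/\partial\theta_j$, and let $s=(s_1',s_2')'$ be the stacked score.

**ASSUMPTION A5:** $\partial s/\partial\theta'$ and $ss'$ are dominated on $N$.

For $\theta\in N$ define

$$
A(\theta)=E\,\frac{\partial s(X,\theta)}{\partial\theta'}=\begin{pmatrix}A_{11}(\theta)&0\\A_{21}(\theta)&A_{22}(\theta)\end{pmatrix},\qquad B(\theta)=E\,s(X,\theta)s(X,\theta)'.
$$

Let $S_n$, $A_n$ and $B_n$ be the sample averages of $s$, $\partial s/\partial\theta'$ and $ss'$. A point is *regular* for a matrix function if the rank is constant in a neighborhood of that point.

**ASSUMPTION A6:** (a) $\theta^*$ lies in the interior of $\Theta$. (b) $\theta_1^*$ is regular for $A_{11}(\cdot,\theta_2^*)$, and $\theta_2^*$ is regular for $A_{22}(\theta_1^*,\cdot)$.³

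## 3. ASYMPTOTIC PROPERTIES UNDER GENERAL CONDITIONS

In this section the true distribution need not belong to the model. We write $A=A(\theta^*)$ and $B=B(\theta^*)$. Sample matrices are set equal to zero where they are undefined.

**THEOREM 1 (Existence, Consistency and Asymptotic Normality; Vuong (1984)):**

*(a) Given Assumption A2(a), a 2SCML estimator exists for every $n$.*

*(b) Given Assumptions A1–A3, every sequence of 2SCML estimators converges almost surely to $\theta^*$.*

*(c) Given Assumptions A1–A5, $A_n(\hat\theta_n)\to A$ and $B_n(\hat\theta_n)\to B$ almost surely.*

*(d) Given Assumptions A1–A6, $A$ is nonsingular and*

$$
\sqrt n(\hat\theta_n-\theta^*)=-A^{-1}\sqrt n\,S_n(\theta^*)+o_p(1)\ \xrightarrow{D}\ \mathcal N(0,\Sigma),\qquad \Sigma=A^{-1}B(A^{-1})'. \tag{3.1}
$$

*Moreover, $A_n(\hat\theta_n)^{-1}B_n(\hat\theta_n)(A_n(\hat\theta_n)^{-1})'\to\Sigma$ almost surely.*

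Since $A$ is block triangular, the blocks of $\Sigma$ are $\Sigma_{ij}=E\psi_i\psi_j'$, where, at $\theta^*$,

$$
\psi_1=-A_{11}^{-1}s_1,\qquad \psi_2=-A_{22}^{-1}\left(s_2-A_{21}A_{11}^{-1}s_1\right).
$$

The sample maximizers need not be unique, and $B$ may be singular.

## 4. CORRECT SPECIFICATION AND ASYMPTOTIC EFFICIENCY

We now specialize to a correct model. The symbol $\nabla$ denotes differentiation with respect to the whole vector $\theta$.

**ASSUMPTION A7:** (a) For some $\theta^0\in\Theta$, both factors are the true conditional densities. (b) At $\theta^0$, $|\nabla\ell_j|^2$ and $\nabla^2\ell_j$ are integrable, and $\nabla f_j$ and $\nabla^2f_j$ integrate to zero over the variable whose density is $f_j$.

With expectations evaluated at $\theta^0$, let $P=Es_1s_1'$ and $J=E\nabla\ell_2\nabla\ell_2'$. Let $\mathcal I=E\nabla(\ell_1+\ell_2)\nabla(\ell_1+\ell_2)'$ be the information matrix of the full model. Put

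$$
Q=\begin{pmatrix}I\\-J_{22}^{-1}J_{21}\end{pmatrix},\qquad \Delta=Q'JQ=J_{11}-J_{12}J_{22}^{-1}J_{21}.
$$

**THEOREM 2 (Correct Specification and Efficiency):** *Given Assumptions A1–A7:*

*(a) $\theta^*=\theta^0$, the matrices $P$, $J_{22}$ and $\mathcal I$ are positive definite, and $\Sigma=QP^{-1}Q'+\operatorname{diag}(0,J_{22}^{-1})$.*

*(b) $\Sigma-\mathcal I^{-1}=Q[P^{-1}-(P+\Delta)^{-1}]Q'$, which is positive semi-definite.*

*(c) The estimator attains the information bound for $\theta$, or equivalently for $\theta_1$, if and only if $\Delta=0$. It attains the bound for $\theta_2$ if and only if $\Delta P^{-1}J_{12}=0$.*

The formula in (a) is also the uncorrelated-score case of that of Murphy and Topel (1985). The matrix $\Delta$ measures the information about $\theta_1$ that the second factor contains and the procedure leaves unused.

## 5. EXAMPLES

Two examples show that A2(b) and A6(b) cannot be omitted from parts (b) and (d) of Theorem 1, respectively. In both, $V\sim\mathcal N(0,1)$ and $U\sim\mathcal N(1,1)$ are independent, $f_2$ is the $\mathcal N(\theta_2,1)$ density for $U$, and $\theta^*=(0,1)$.

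**Example 1:** Let $f_1$ be the $\mathcal N(\theta_1,1)$ density for $V$, and let $\Theta=([-1,1]\times\{0\})\cup(\{0\}\times[0,1])$. Of Assumptions A1–A3, only A2(b) fails. Almost surely $\hat\theta_{1n}\ne0$, so $\hat\theta_{2n}=0$ for every $n$ and the estimator is inconsistent.

**Example 2:** Let $f_1$ be the $\mathcal N(\theta_1^3,1)$ density, and let $\Theta=[-1,1]\times[0,2]$. Then $A_{11}(\theta)=-15\theta_1^4$, and only A6(b) fails. For large $n$, $\hat\theta_{1n}$ is the cube root of the sample mean of $V$, so it is of order $n^{-1/6}$.

## 6. CONCLUSION

The limit theorem for 2SCML estimators follows by writing down necessary conditions for a sample maximum and passing to the limit. Comparison of values gives consistency, the second-order condition gives nonsingularity, and the first-order condition gives both the centering of the score and the normal limit. The population criteria are never differentiated.

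## APPENDIX

The proof of Theorem 1 uses dominated convergence, the strong law and central limit theorem for i.i.d. vectors, and Slutsky's lemma. We begin with its one lemma.

**LEMMA A1:** *Given Assumption A1, let $g(x,\theta)$ be measurable in $x$, and continuous in $\theta$ and dominated on a set $T\subset\mathbb R^k$. Let $G_n$ be its sample average and $G$ its expectation. Then $G$ is continuous and, with probability one, for all $\theta\in T$,*

$$
G_n(\tau)\to G(\theta)\quad\text{as } n\to\infty \text{ and } \tau\to\theta \text{ in } T \text{ jointly.} \tag{A.1}
$$

**Proof:** We may take $g$ real-valued. Continuity of $G$ follows from dominated convergence. For each open ball $O$ that meets $T$ and has rational center and radius, put $g^O(x)=\sup_{\tau\in O\cap T}g(x,\tau)$. The supremum can be taken over a countable dense subset, so $g^O$ is measurable, and it is integrable by domination. With probability one the strong law holds for all these countably many functions. On that event, whenever $\theta\in O\cap T$,

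$$
\limsup_{n\to\infty,\ \tau\to\theta}G_n(\tau)\le Eg^O(X).
$$

As $O$ shrinks to $\theta$, the right side tends to $G(\theta)$ by dominated convergence. The same argument applies to $-g$. Q.E.D.

### Proof of Theorem 1

**(a)** Let $g_j(\theta)=\prod_{t\le n}f_j(X_t,\theta)$ for $j=1,2$, and let $g_3,\dots,g_{k+2}$ be the $k$ coordinates of $\theta$. Starting from $K_0=\Theta$, let $m_i$ be the maximum of $g_i$ on $K_{i-1}$, and let $K_i\subset K_{i-1}$ be the nonempty compact set on which it is attained.

The set $K_1$ consists of the whole sections over the first-stage maximizers, so every point of $K_2$ solves both stages. One such point is $(m_3,\dots,m_{k+2})$, the only element of $K_{k+2}$. It remains to show that the $m_i$ are measurable. Since $K_{i-1}=\{\theta\in\Theta:g_h(\theta)\ge m_h\text{ for all }h<i\}$, for every real $c$ we have

$$
m_i\ge c\iff\max_{\theta\in\Theta}\ \min\{g_1(\theta)-m_1,\ \dots,\ g_{i-1}(\theta)-m_{i-1},\ g_i(\theta)-c\}\ge0. \tag{A.2}
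$$

By continuity, this maximum equals the supremum over a fixed countable dense subset of $\Theta$. Hence each $m_i$ is measurable, by induction on $i$.

**(b)** Fix a sample path on which (A.1) holds for $\ell_1$ and $\ell_2$. Since $\Theta$ is compact, it suffices to show that if $\hat\theta_n\to\bar\theta$ along a subsequence, then $\bar\theta=\theta^*$. We take limits along that subsequence.

From $L_{1n}(\hat\theta_n)\ge L_{1n}(\theta^*)$ we get $L_1(\bar\theta)\ge L_1(\theta^*)$, so $\bar\theta_1=\theta_1^*$ by A3(b). By A2(b) there are then $b_n\in\Theta_2(\hat\theta_{1n})$ with $b_n\to\theta_2^*$. From $L_{2n}(\hat\theta_n)\ge L_{2n}(\hat\theta_{1n},b_n)$ we get $L_2(\theta_1^*,\bar\theta_2)\ge L_2(\theta^*)$, so $\bar\theta_2=\theta_2^*$.

**(c)** Apply (A.1) to $\partial s/\partial\theta'$ and $ss'$ on $N$, and use (b).

**(d)** Let $D$ be the closed ball of radius $r$ about $\theta^*$, and let $D_j$ consist of the points of $D$ that agree with $\theta^*$ outside block $j$. By A6 we can choose $r>0$ so that $D\subset N$ and $A_{jj}$ has constant rank on $D_j$ for $j=1,2$.

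*Nonsingularity.* Fix $j$. On the compact rim $\{\theta\in D_j:|\theta-\theta^*|=r\}$, the continuous function $L_j$ is strictly less than $L_j(\theta^*)$, by A3(b). Choose $\varepsilon>0$ so that $L_j+\varepsilon r^2<L_j(\theta^*)$ there. Fix one sample path on which (A.1) holds for $\ell_j$ and $\partial s/\partial\theta'$, and let $\tau_n$ maximize

$$
L_{jn}(\theta)+\varepsilon|\theta-\theta^*|^2\quad\text{over } D_j .
$$

Pass to a subsequence along which $\tau_n\to\tau\in D_j$. Comparing $\tau_n$ with $\theta^*$ and taking limits gives $L_j(\tau)+\varepsilon|\tau-\theta^*|^2\ge L_j(\theta^*)$. Thus $\tau$ is not on the rim, and neither is $\tau_n$ for large $n$. The second-order condition at $\tau_n$ and then (A.1) give, in the order of symmetric matrices,

$$
\frac{\partial^2L_{jn}(\tau_n)}{\partial\theta_j\,\partial\theta_j'}\le-2\varepsilon I,\qquad\text{hence}\qquad A_{jj}(\tau)\le-2\varepsilon I. \tag{A.3}
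$$

So $A_{jj}$ has full rank at $\tau$, and therefore at $\theta^*$. As $A$ is block triangular, it is nonsingular. The last assertion of (d) now follows from (c).

*Normality.* By (b), almost surely $|\hat\theta_n-\theta^*|<r$ for all large $n$. When this holds, both stages have interior maxima, so $S_n(\hat\theta_n)=0$. The fundamental theorem of calculus then gives⁴

$$
-S_n(\theta^*)=\bar A_n(\hat\theta_n-\theta^*),\qquad \bar A_n=\int_0^1A_n\big(\theta^*+u(\hat\theta_n-\theta^*)\big)\,du. \tag{A.4}
$$

By (A.1) and (b), the integrand tends to $A$ uniformly in $u$, so $\bar A_n\to A$ almost surely. Hence $S_n(\theta^*)\to0$ almost surely. The vector $s(X,\theta^*)$ is square integrable by A5, so the strong law forces its mean to be zero. The central limit theorem now gives $\sqrt nS_n(\theta^*)\xrightarrow{D}\mathcal N(0,B)$.

With probability tending to one, (A.4) holds and $\bar A_n$ is invertible, so that $\sqrt n(\hat\theta_n-\theta^*)=-\bar A_n^{-1}\sqrt nS_n(\theta^*)$. Slutsky's lemma yields (3.1). Q.E.D.

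### Proof of Theorem 2

By A7(a) and Jensen's inequality,

$$
L_j(\theta)-L_j(\theta^0)\le\log E\big[f_j(X,\theta)/f_j(X,\theta^0)\big]\le0 .
$$

Assumption A3(b), applied first to $j=1$ and then to $j=2$, gives $\theta^*=\theta^0$.

By A7(b), at $\theta^0$ both $\nabla\ell_j=\nabla f_j/f_j$ and $\nabla^2\ell_j+\nabla\ell_j\nabla\ell_j'=\nabla^2f_j/f_j$ have mean zero given the conditioning variables of $f_j$. The score for $V$ given $Z$ is a function of $(V,Z)$, on which the other factor conditions. The two scores are therefore uncorrelated, and

$$
A=-\begin{pmatrix}P&0\\J_{21}&J_{22}\end{pmatrix},\qquad B=\operatorname{diag}(P,J_{22}),\qquad \mathcal I=J+\operatorname{diag}(P,0).
$$

Since $A$ is nonsingular, $P$ and $J_{22}$ are positive definite. Let

$$
R=\begin{pmatrix}I&0\\-J_{22}^{-1}J_{21}&I\end{pmatrix},
$$

whose first block column is $Q$. Multiplication gives $AR=-B$ and $R'\mathcal IR=\operatorname{diag}(P+\Delta,J_{22})$. As $\Delta=Q'JQ\ge0$, the matrix $\mathcal I$ is positive definite, and

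$$
\Sigma=R\operatorname{diag}(P^{-1},J_{22}^{-1})R',\qquad \mathcal I^{-1}=R\operatorname{diag}\big((P+\Delta)^{-1},J_{22}^{-1}\big)R'.
$$

This proves (a). It also proves (b), because $W=P^{-1}-(P+\Delta)^{-1}$ is positive semi-definite.

For (c), note that $W=(P+\Delta)^{-1}\Delta P^{-1}$. For any matrix $C$ with $k$ columns,

$$
C(\Sigma-\mathcal I^{-1})C'=0\iff WQ'C'=0\iff\Delta P^{-1}Q'C'=0.
$$

Take $C=I$, $C=(I,0)$ and $C=(0,I)$ in turn. Q.E.D.

## FOOTNOTES

1. The copy of Vuong (1984) available to us is a badly corrupted transcription. The assumptions and statements here are reconstructed from its legible parts, its published abstract, and the framework of White (1982) on which it builds. Their wording and numbering may differ from the original. Vuong's specification tests are not treated here.

2. At boundary points of $\Theta$, which matter only in Theorem 1(c), derivatives may be understood in any sense that leaves them measurable in $x$ and continuous in $\theta$. Smoothness and domination on all of $\Theta$ are the special case $N=\Theta$.

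3. Two other forms of this hypothesis are also covered. If $A(\theta^*)$ is assumed nonsingular, A6(b) follows by continuity. Suppose instead that $\theta^*$ is regular for the whole matrix $A(\cdot)$. The derivation of (A.3) uses no rank condition and works for every small $r$. It gives $b$ arbitrarily near $\theta_2^*$ with $A_{22}(\theta_1^*,b)$ nonsingular. It also gives $a$ with $A_{11}(a,\theta_2^*)$ nonsingular, so near $\theta_1^*$ that $A_{22}(a,b)$ remains nonsingular. As $A_{11}$ does not depend on $\theta_2$, the matrix $A(a,b)$ has full rank, and hence so does $A(\theta^*)$.

4. The random matrices in the proof are measurable. A function $g$ that is measurable in $x$ and continuous in $\theta$ is jointly measurable, being the limit of $g(x,\pi_m(\theta))$, where $\pi_m(\theta)$ is the first nearest point to $\theta$ among the first $m$ terms of a dense sequence. The matrix $\bar A_n$ is a limit of Riemann sums on the event $|\hat\theta_n-\theta^*|<r$, and is set to zero elsewhere.
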